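# Correlated Equilibria in Graphical Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Kakade, Kearns, Langford and Ortiz that every correlated equilibrium of a graphical game is payoff equivalent to one given by a local Markov network. The theorem cannot be proved at its stated strength, because it is false: it fails for a symmetric game on a cycle of four players. It becomes true for all games, with exact equilibria, exact payoffs and linear representation size, once limits of local Markov networks are admitted. Our proof picks a point of least mass in a closed set and takes one derivative. It returns an ordinary local Markov network whenever one with the right marginals exists. We also determine exactly the graphs on which the original statement holds, and prove the polynomial time algorithm for trees in full by a direct sampling argument.

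**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Theory, Algorithms, Economics

**Keywords:** Correlated Equilibria, Graphical Games, Markov Networks, Exponential Families

## 1. INTRODUCTION

A graphical game describes the payoffs of many players by small tables, one for each neighborhood of a graph [Kearns et al.(2001)]. A correlated equilibrium [Aumann(1974)] is a distribution over all joint actions, and so may need far more space than the game. In an influential paper, which we call KKLO, [Kakade et al.(2003)] addressed this mismatch with two results. Their main representation theorem (KKLO Theorem 4) asserts that every correlated equilibrium has the same payoffs as one that factors over the neighborhoods. Their algorithmic theorem (KKLO Theorem 8) computes correlated equilibria of tree games by a small linear program. This work is surveyed in [Kearns(2007)]. Later papers studied maximum entropy equilibria [Ortiz et al.(2007)] and gave algorithms for much wider classes of games [Papadimitriou and Roughgarden(2008)].

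Our goal is a simpler proof of the representation theorem. That goal cannot be met literally, since Section 3.2 gives a counterexample to the theorem. We prove the following instead.

Our first main result is a corrected theorem for every game and every correlated equilibrium. Its only change is to allow a *limit* of factored distributions, which at most doubles the number of parameters. The argument in KKLO maximizes entropy, forms a Lagrangian, passes to a dual function, and treats zero probabilities separately. Ours uses none of these steps, and relies only on compactness, one derivative and linear algebra.

Our second main result identifies the graphs on which no correction is needed: they are exactly those whose neighborhoods form an acyclic hypergraph. On these graphs, which include trees, one sampling argument proves both theorems of KKLO as originally stated.

The probabilistic tools have a long history. That given marginals are matched in the closure of a log-linear model is classical, as is the form of the distributions in that closure [Birch(1963)] [Barndorff-Nielsen(1978)] [Lauritzen(1996)]. The idea of minimizing a norm over an orbit closure is due to [Kempf and Ness(1979)]. The work closest to our proof is [Améndola et al.(2021)], which applies that idea to log-linear models through the Hilbert–Mumford criterion, the Kempf–Ness theorem and toric ideals. Our Lemma 3 is a real-variable version that needs none of this machinery. That limits of factored distributions need not factor is also known, and [Geiger et al.(2006)] show that an undirected graphical model is closed exactly when it is decomposable. The sampling argument goes back to [Vorob'ev(1962)]. What we add is the short derivation, and games in which the *payoffs* force an equilibrium that does not factor. We know of no earlier counterexample to the theorem of KKLO.

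## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Games and Correlated Equilibria

There are $n$ players, and as in KKLO each has the actions $0$ and $1$. At the joint action $a\in\{0,1\}^n$, player $i$ receives $M_i(a)\in[0,1]$. We write $a[i:b]$ for $a$ with its $i$th entry replaced by $b$, and $I[\cdot]$ for an indicator.

**DEFINITION 1.** A distribution $P$ on joint actions is a *correlated equilibrium* (CE) if for all players $i$ and actions $b,b'$,

$$\mathbf E_{a\sim P}\Big[\,I[a_i=b]\,\big(M_i(a)-M_i(a[i:b'])\big)\Big]\ \ge\ 0. \tag{1}$$

Thus a player who is told to play $b$ gains nothing by playing $b'$.

### 2.2 Graphical Games

Let $G$ be an undirected graph on the players. The *neighborhood* $N(i)$ consists of $i$ and the players adjacent to $i$. We write $a^i$ for the restriction of $a$ to $N(i)$, and $P(a^i)$ for its marginal probability.

**DEFINITION 2.** A *graphical game* $(G,\mathcal M)$ is a game in which each payoff $M_i(a)$ depends only on $a^i$.

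Its payoff tables have $s=\sum_i 2^{|N(i)|}$ entries in total.

## 3. CORRELATED EQUILIBRIA: REPRESENTATION

We first recall why it suffices to preserve neighborhood marginals. We then refute the original statement and prove the corrected one.

### 3.1 Two Equivalences and Local Sums

**DEFINITION 3.** We write $P\equiv_{EP}Q$ if $P$ and $Q$ give each player the same expected payoff, and $P\equiv_{LN}Q$ if they have the same marginal on every neighborhood. A *local sum* is a real function of the form $h(a)=\sum_i h_i(a^i)$.

The local sums form a finite-dimensional vector space containing the constants. The two equivalences and the next observation come from KKLO.

**LEMMA 1.** *If $P\equiv_{LN}Q$, then every local sum has the same mean under $P$ and $Q$. In particular $P\equiv_{EP}Q$, and if $P$ is a CE then so is $Q$.*

PROOF. The mean of a function of $a^i$ depends only on the marginal on $N(i)$. Both $M_i$ and the expression inside (1) are such functions. □

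### 3.2 Markov Nets and a Counterexample

**DEFINITION 4.** A distribution $Q$ is a *local Markov network* on $G$ if $Q(a)=\frac1Z\prod_i\psi_i(a^i)$ for some potentials $\psi_i$ with values in $[0,\infty)$ and some $Z>0$.

KKLO Theorem 4 asserts the following for every graph $G$.

> **(R)** For every graphical game on $G$ and every CE $P$, some CE $Q\equiv_{EP}P$ is a local Markov network on $G$.

**THEOREM 2.** (Counterexample) *Statement (R) is false for the cycle on four vertices.*

PROOF. Index the players modulo 4, so that $N(i)$ contains everyone except $i+2$. Pay player $i$ one unit if exactly one member of $N(i)$ plays 1, and nothing otherwise. Let $e_j$ be the joint action in which only $j$ plays 1, and let $P$ be uniform on $e_1,\dots,e_4$.

A player told to play 1 receives the maximum payoff. A player told to play 0 expects $2/3$ by obeying and $1/3$ by switching. So $P$ is a CE, and it pays each player $3/4$.

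Suppose $Q\equiv_{EP}P$. When $0,1,2,3,4$ players choose 1, the total payoff is $0,3,2,0,0$ respectively. The expected total under $Q$ is 3, so $Q$ is supported on the $e_j$. Player $i$ then expects $1-Q(e_{i+2})$, which forces $Q=P$.

Finally, suppose $P$ had potentials $\psi_i$. The joint action $e_{i+2}$ has positive probability and is zero on $N(i)$, so $\psi_i(0,0,0)>0$ for every $i$. Hence $P(0,0,0,0)>0$, a contradiction. □

The error lies in the proof of KKLO Lemma 3. There a stationarity condition is imposed at joint actions with $P(a)>0$, and the resulting product formula is then used at all joint actions. In our example $P$ is the only distribution with its marginals, so it is the entropy maximizer, yet no finite Lagrange multipliers produce it.

### 3.3 The Corrected Theorem

**DEFINITION 5.** A distribution $Q$ is an *extended local Markov network* on $G$ if there are local sums $g\le0$ and $h$ with

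$$Q(a)=I[g(a)=0]\;e^{h(a)}. \tag{2}$$

Such a $Q$ is specified by $2s$ real numbers. It is the limit, as $t\to\infty$, of the local Markov networks proportional to $e^{h+tg}$. Ordinary local Markov networks are exactly the case in which *each summand* $g_i$ can be taken nonpositive, with $\psi_i=I[g_i=0]e^{h_i}$. So the correction consists of asking only that the *sum* be nonpositive. The equilibrium of Theorem 2 has the form (2) with $g=\sum_iM_i-3$ and $h=-\log4$.

The next lemma is the heart of the proof. We regard functions on joint actions as vectors in $\mathbb R^{2^n}$, and call $|q|=\sum_a q(a)$ the *mass* of a nonnegative vector $q$.

**LEMMA 3.** (Least Mass) *For every graph $G$ and distribution $P$, some distribution $Q\equiv_{LN}P$ is a limit of functions $e^{h}$ with $h$ a local sum.*

PROOF. Let $V$ be the space of local sums with mean zero under $P$, and let $K$ be the closure of $\{e^h:h\in V\}$. As a nonempty closed set of nonnegative vectors, $K$ has a point $q$ of least mass. Every $h\in V$ is nonnegative somewhere, so $|q|\ge1$.

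For $f\in V$ and real $t$, multiplication by $e^{tf}$ maps $K$ into itself. Hence $|qe^{tf}|$ is least at $t=0$, and differentiating there gives

$$\sum_a q(a)f(a)=0.$$

Take $f(a)=I[a^i=y]-P(y)$, where $y$ is any setting of $N(i)$. This shows that $Q=q/|q|$ has the same neighborhood marginals as $P$. The constant $-\log|q|$ can be absorbed into the exponents, so $Q$ is a limit of the required kind. □

It remains to write the limit down with finitely many numbers.

**LEMMA 4.** *If $h^{(1)},h^{(2)},\dots$ are local sums and $e^{h^{(k)}}$ converges to a distribution $Q$, then $Q$ has the form (2).*

PROOF. Let $S$ be the support of $Q$. Split the space of local sums as $L_0\oplus L_1$, where $L_0$ consists of those vanishing on $S$, and write $h^{(k)}=g^{(k)}+u^{(k)}$ accordingly. On $S$ we have $u^{(k)}=h^{(k)}\to\log Q$. Restriction to $S$ is injective on the finite-dimensional space $L_1$, so $u^{(k)}$ converges everywhere to a local sum $h$, and $e^h=Q$ on $S$.

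Outside $S$ we have $h^{(k)}\to-\infty$, and therefore $g^{(k)}\to-\infty$. So for large $k$, the local sum $g=g^{(k)}$ is zero on $S$ and negative elsewhere. □

**THEOREM 5.** (Corrected Representation Theorem) *For every graphical game $(G,\mathcal M)$ and every CE $P$, there is a distribution $Q$ such that:*

1. *$Q$ is a CE;*
2. *$Q\equiv_{EP}P$, and indeed $Q\equiv_{LN}P$;*
3. *$Q$ is an extended local Markov network on $G$.*

PROOF. Take $Q$ from Lemma 3, and apply Lemmas 1 and 4. □

The extension is used only when the marginals of $P$ make it unavoidable.

**LEMMA 6.** *Let $Q$ be as in Theorem 5. If $P$ has full support, then $Q$ is an ordinary local Markov network. For arbitrary $P$, if some local Markov network $R$ satisfies $R\equiv_{LN}P$, then $Q=R$.*

PROOF. Write $Q$ as in (2). By Lemma 1, $\mathbf E_P[g]=\mathbf E_Q[g]=0$. Since $g\le0$, full support of $P$ forces $g=0$ everywhere, so $Q=e^h$.

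Now let $R\equiv_{LN}P$ have potentials $\psi_i$. Again $\mathbf E_R[g]=0$, so $R(a)>0$ implies $Q(a)>0$. Conversely, if $Q(a)>0$ then $R(a^i)=Q(a^i)>0$ for all $i$, so every $\psi_i(a^i)$ is positive and $R(a)>0$. On this common support $S$, the function $\log Q-\log R$ agrees with a local sum. Lemma 1 gives

$$\sum_{a\in S}\big(Q(a)-R(a)\big)\big(\log Q(a)-\log R(a)\big)=0.$$

Each term is nonnegative, and vanishes only if $Q(a)=R(a)$. □

## 4. CORRELATED EQUILIBRIA: ALGORITHMS

The tree algorithm of KKLO is unaffected by the counterexample. We prove it here for every graph on which (R) holds. The linear program is theirs.

**Variables:** a number $P_i(a^i)$ for each player $i$ and each setting of $N(i)$.

**Constraints:**

1. *Equilibrium:* the inequalities (1) for player $i$ hold with the mean taken under $P_i$.
2. *Probability:* each $P_i$ is nonnegative and sums to 1.
3. *Consistency:* $P_i$ and $P_j$ have the same marginal on $N(i)\cap N(j)$.

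There are $s$ variables and $O(ns)$ constraints, and the marginals of any CE satisfy them. To go back from a feasible point to a CE, we need a condition on the graph.

**DEFINITION 6.** A graph has *acyclic neighborhoods* if its players can be numbered so that for each $i>1$ there is $p(i)<i$ with

$$S_i:=N(i)\cap\bigcup_{j<i}N(j)\ \subseteq\ N(p(i)).$$

This is the running intersection property. The connected graphs satisfying it are known as dually chordal graphs [Brandstädt et al.(1998)].

Every tree qualifies. Number it breadth first, and let $p(i)$ be the parent of $i$. No child of $i$ lies in an earlier neighborhood, so $S_i\subseteq\{i,p(i)\}\subseteq N(p(i))$.

**LEMMA 7.** (Sampling) *Let $G$ be numbered as in Definition 6, and let $\{P_i\}$ satisfy constraints 2 and 3. Then*

$$Q(a)=P_1(a^1)\prod_{i>1}P_i(a^i\mid a_{S_i}) \tag{3}$$

*is a local Markov network whose marginal on each $N(i)$ is $P_i$. Here $a_{S_i}$ is the restriction of $a$ to $S_i$, and a probability conditioned on a null event is read as 0.*

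PROOF. Draw the actions in $N(1)$ from $P_1$. At step $i>1$, the members of $N(i)$ whose actions are already drawn are those in $S_i$. By induction these actions follow the marginal of $P_{p(i)}$, which by consistency is also the marginal of $P_i$. Draw the rest of $N(i)$ from $P_i$ conditioned on them. Now $N(i)$ has law $P_i$, and no earlier action has changed. The process outputs $a$ with probability (3), and the $i$th factor of (3) depends only on $a^i$. □

**THEOREM 8.** (Representation and Computation) *If $G$ has acyclic neighborhoods, then (R) holds for $G$. Given a numbering as in Definition 6, rational payoffs, and a rational linear objective $F$ in the neighborhood marginals, one can compute in polynomial time a local Markov network that is a CE and maximizes $F$ over all CE. In particular this holds for every tree.*

PROOF. By Lemma 7 and constraint 1, formula (3) turns any feasible point into a CE with those marginals. Applied to the marginals of a given CE, this proves (R) by Lemma 1. It also shows that the feasible points are exactly the marginals of CE. So it suffices to maximize $F$ by linear programming and output the factors of (3). □

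No other graph satisfies (R), as the following lemma shows. Its proof, which extends that of Theorem 2, is in the appendix.

**LEMMA 9.** *If $G$ does not have acyclic neighborhoods, then some game on $G$ has a CE that is not a local Markov network and is the only CE with its expected payoffs.*

Together, Theorem 8 and Lemma 9 give our second main result.

**THEOREM 10.** (Exact Scope) *Statement (R) holds for $G$ if and only if $G$ has acyclic neighborhoods.*

## 5. DISCUSSION AND EXTENSIONS

The consequences that KKLO draw from their theorem survive the correction. Theorem 5 still describes an equilibrium for each achievable payoff vector using $O(s)$ real parameters.

Conditional independence survives as well. Let $G'$ join two players whenever they lie in a common neighborhood, and partition the players into $X,Y,S$ with no edge of $G'$ between $X$ and $Y$. No neighborhood meets both $X$ and $Y$, so every local Markov network satisfies

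$$Q(x,y,z)\,Q(x',y',z)=Q(x,y',z)\,Q(x',y,z)$$

for all settings $x,x'$ of $X$, $y,y'$ of $Y$, and $z$ of $S$. These identities say that $X$ and $Y$ are independent given $S$, and they pass to limits.

If ordinary networks are required on an arbitrary graph, one can normalize $e^{h+tg}$. As $t$ grows, both its payoff error and its violation of (1) tend to zero. Finally, the proofs of Theorems 5 and 8 apply unchanged to any finite action sets.

## 7. APPENDIX

**Proof of Lemma 9:** We use one published result, which is needed nowhere else.

> [Beeri et al.(1983)] Given a finite family of finite sets, join two elements when they lie in a common member. The family can be ordered with the running intersection property if and only if every clique of this graph lies in a member, and the graph has no chordless cycle of length at least 4.

For the family of neighborhoods, the graph in question is $G'$ from Section 5. We treat the two possible obstructions separately, as in work on marginal consistency such as [Atserias and Kolaitis(2020)].

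*Step 1: the configuration.* We find a set $W$ of players, partitioned into nonempty blocks $B_1,\dots,B_m$ with $m\ge3$. Say that player $i$ *sees* the set $N(i)\cap W$. We require three properties.

- (a) No neighborhood meets every block.
- (b) For each $t$, some player $c_t$, called a *counter*, sees no member of $B_t$ and exactly one member of each other block.
- (c) Some further players, called *checkers*, each see exactly two members of $W$, both in the same block. These pairs form a connected graph on each block.

Suppose some clique of $G'$ lies in no neighborhood, and let $W=\{w_1,\dots,w_m\}$ be a minimal one. Vertices and edges of $G'$ do lie in neighborhoods, so $m\ge3$. Put $B_t=\{w_t\}$, which gives (a). By minimality, some player sees exactly $W\setminus\{w_t\}$, which gives (b). No checkers are needed.

Otherwise $G'$ has a chordless cycle $w_1,\dots,w_k$ with $k\ge4$, and we let $W$ be its vertex set. Neighborhoods are cliques of $G'$, so nobody sees more than two members of $W$. Each consecutive pair is therefore exactly the set seen by some player. Take

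$$B_1=\{w_1\},\qquad B_2=\{w_2\},\qquad B_3=\{w_3,\dots,w_k\}.$$

Then (a) holds. Let $c_1,c_2,c_3$ see $\{w_2,w_3\}$, $\{w_k,w_1\}$, $\{w_1,w_2\}$ respectively, and choose a checker seeing $\{w_j,w_{j+1}\}$ for each $3\le j<k$.

In both cases the chosen players see different sets, so they are distinct. They may or may not belong to $W$.

*Step 2: the game.* Give each player a score $T_i$ that depends only on the actions it sees.

- A counter scores $1/2$ if it sees no 1, scores $1$ if it sees exactly one, and scores $0$ otherwise.
- A checker scores $1$ if its two actions agree, and $0$ otherwise.
- Every other player scores $0$.

Set $M_i=T_i$ for $i\in W$, and $M_i=(T_i+1-a_i)/2$ for $i\notin W$. This is a graphical game on $G$ with payoffs in $[0,1]$. For $i\notin W$, the score does not depend on $a_i$, so action 0 is strictly dominant.

Let $e_t$ be the joint action that is 1 exactly on $B_t$, and let $P$ be uniform on $e_1,\dots,e_m$.

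*Step 3: $P$ is a CE.* Players outside $W$ use their dominant action. Members of $W$ that are not counters always receive their largest possible payoff.

A counter $c_t\in W$ sees itself, so it lies in some $B_u$ with $u\ne t$. When told to play 1, it receives 1. When told to play 0, it knows that the joint action is uniform on the $e_v$ with $v\ne u$. It sees no 1 if $v=t$, and exactly one in the other $m-2$ cases. Switching raises its count by one. So obeying yields $(m-\frac32)/(m-1)$ and switching yields $1/(m-1)$, which is smaller because $m\ge3$.

*Step 4: the payoffs determine $P$.* Let $Q\equiv_{EP}P$ be a CE. By strict dominance, players outside $W$ play 0 almost surely under $Q$. Hence $\mathbf E_Q[T_i]=\mathbf E_P[T_i]$ for every $i$. Each checker thus scores 1 almost surely, so by (c) each block acts unanimously.

If exactly $r$ blocks play 1, then $c_t$ sees $r-1$ ones when $B_t$ is among them, and $r$ ones otherwise. The total score of the counters is therefore as follows.

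| $r$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|
| total score | $m/2$ | $m-\frac12$ | $2$ | $0$ |

Since $m\ge3$, the maximum occurs only at $r=1$. It is attained almost surely under $P$, and hence under $Q$. So $Q$ is supported on the $e_t$. Now $\mathbf E_Q[T_{c_t}]=1-Q(e_t)/2$ determines each $Q(e_t)$, and $Q=P$.

*Step 5: $P$ is not a local Markov network.* Suppose it had potentials $\psi_i$. By (a), each $N(i)$ misses some block $B_t$, so $e_t$ is zero on $N(i)$. As $P(e_t)>0$, the potential $\psi_i$ is positive at the all-zero setting. This holds for every $i$, so $P(0,\dots,0)>0$, a contradiction. □
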